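# Hardness of Near-Optimal Robust Learning for Fixed-Structure Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a Bayesian network with a known graph when an $\varepsilon$-fraction of the samples is adversarially corrupted. Total variation error $O(\varepsilon)$ is achievable in exponential time. The known efficient algorithms lose a power of $1/\alpha$, where $\alpha$ is the smallest probability of a parental configuration. We show that this loss cannot be removed.

Let $m$ be the size of the conditional probability table. Unless learning parity with noise (LPN) in dimension $\ell$ can be solved in time $2^{\ell^{1-\Omega(1)}}$, no polynomial-time learner has error $\varepsilon\cdot 2^{(\log(m/\varepsilon))^{1-\Omega(1)}}$, even for graphs of in-degree two. In particular, error $\tilde O(\varepsilon)$ is out of reach. For statistical query learners we prove two unconditional bounds. With tolerance $m^{-K}$ and polynomially many queries, the error is at least $\varepsilon^{1-\Omega(1/K)}$. For balanced networks, the exponent of $\alpha$ in the best known guarantee $\tilde O(\varepsilon/\sqrt\alpha)$ is optimal.

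As applications, we obtain hardness for agnostic learning of Bayesian networks and for robust learning of product distributions with missing entries.

## 1 Introduction

Bayesian networks are a standard way to describe high-dimensional distributions with few parameters. If the graph is known and all variables are observed, empirical conditional frequencies learn the network. This estimator breaks down when an adversary replaces an $\varepsilon$-fraction of the samples, because its error then grows with the dimension. The minimum-distance estimator of Yatracos [18], applied to a grid of tables, still has error $O(\varepsilon)$ with $\tilde O(m/\varepsilon^2)$ samples. However, it takes exponential time.

Diakonikolas et al. [7] and Lai et al. [14] showed that dimension-independent error is compatible with polynomial time for several basic families. For binary product distributions, which are networks without edges, [7] obtained error $\tilde O(\varepsilon)$ when the marginals are bounded away from $0$ and $1$, and $\tilde O(\sqrt\varepsilon)$ in general.

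Cheng et al. [4] extended the first guarantee to arbitrary known graphs under two conditions:

- Every table entry lies in $[c,1-c]$.
- Every parental configuration has probability at least $\alpha$.

Their error is $O(\varepsilon\sqrt{\log(1/\varepsilon)}/(\alpha c))$. Later, Cheng and Lin [5] improved the denominator to $\sqrt{\alpha c}$. The authors of [4] describe the first condition as technical, and say that the second intuitively seems necessary. By the discussion above, any such necessity must be computational.

More recently, Arulandu et al. [1] obtained error $\tilde O(\varepsilon)$ for all binary product distributions, with no conditions. In the other direction, the best lower bound we know of is the statistical query (SQ) bound $\Omega(\varepsilon\sqrt{\log(1/\varepsilon)})$ of Diakonikolas, Kane and Sun [9]. These results leave the following question open:

> *Is there a polynomial-time algorithm that learns every Bayesian network with a known graph from $\varepsilon$-corrupted samples to error $\tilde O(\varepsilon)$? If not, how must the error depend on $\alpha$?*

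### 1.1 Contributions and Techniques

We answer the first question negatively, both under the LPN assumption and in the SQ model. In the SQ model we also answer the second: the right exponent of $1/\alpha$ is $1/2$. Table 1 compares these results with earlier ones.

| Reference | Networks | Error | Type of result |
|---|---|---|---|
| Yatracos [18] | all | $\varepsilon$ | exponential-time algorithm |
| Cheng et al. [4] | balanced | $\tilde O(\varepsilon/\alpha)$ | efficient algorithm |
| Cheng and Lin [5] | balanced | $\tilde O(\varepsilon/\sqrt\alpha)$ | efficient algorithm |
| Arulandu et al. [1] | no edges | $\tilde O(\varepsilon)$ | efficient algorithm |
| Diakonikolas et al. [9] | no edges | $\varepsilon\sqrt{\log(1/\varepsilon)}$ | SQ lower bound |
| **Theorem 5** | in-degree 2 | $\varepsilon\,2^{(\log(m/\varepsilon))^{1-\eta}}$ | lower bound under LPN |
| **Theorem 7** | in-degree 2 | $\varepsilon^{1-\Omega(1/K)}$ | SQ lower bound, tolerance $m^{-K}$ |
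| **Theorem 8** | balanced | $\varepsilon/\alpha^{1/2-\eta}$ | SQ lower bound |

*Table 1: Robust learning with a known graph. Here $\eta>0$ is any constant, and "balanced" means that $c$ is constant. The algorithms of [4, 5] need a lower bound on $\alpha$, and $\alpha\ge\sqrt\varepsilon$ suffices.*

These bounds do not exclude an efficient learner with error $\sqrt\varepsilon$, or $\varepsilon^{1-\gamma}$ for a fixed $\gamma>0$.

The hard networks have many *label* nodes, each controlled by a public *gate*. A secret set of labels is slightly biased whenever their gates are open. Our proofs have two steps.

The first step cancels these biases cheaply. Consider a sample in which $Z$ secret gates are open. Shifting each of the $Z$ labels by $\Delta$ changes the total bias by $\Delta Z$, but costs only $O(\Delta\sqrt Z)$ in total variation. The adversary can therefore offset the bias of typical samples by editing rare samples in which many secret gates open together.

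The second step prevents the learner from recognizing the rare samples. We let the open secret gates be the solutions of a linear system $Mx=z$ over a large finite field, where $M$ depends on the secret. The system usually has one solution, and it has many only if $M$ is singular. We construct an edit whose Fourier transform in $M$ is supported on matrices of high rank. When only invertible matrices occur, one LPN sample yields one corrupted sample of the network exactly.

Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

A Bayesian network on $\{0,1\}^d$ consists of a directed acyclic graph $G$ and a table. The table lists, for each node and each assignment to its parents, the conditional probability that the node equals $1$. Its size is $m=\sum_i2^{|\mathrm{parents}(i)|}$. The network is *$c$-balanced* if all entries lie in $[c,1-c]$. We write $\alpha$ for the smallest probability of an assignment to the parents of a node.

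A *robust learner* is given $G$ and $\varepsilon$, and requests samples from an unknown network $P$ on $G$. An adversary inspects the samples and replaces at most an $\varepsilon$-fraction. The learner has *error $\delta$* if, for every $P$ and every adversary, its output $\hat P$ satisfies $\mathrm{TV}(\hat P,P)\le\delta$ with probability at least $2/3$. It is *efficient* if it runs in time $\mathrm{poly}(m,1/\varepsilon)$ and outputs a circuit for the probability mass function of $\hat P$. The output need not be a Bayesian network.

An *SQ learner* [13] instead accesses a distribution $D$ with $\mathrm{TV}(D,P)\le\varepsilon$. It queries functions $h$ with values in $[-1,1]$, and receives $\mathbb E_Dh$ up to an adversarial error of at most $\tau$, called the *tolerance*. Its computation and output are unrestricted.

In *LPN* with dimension $\ell$ and constant rational bias $\rho\in(0,1)$, an algorithm draws independent pairs $(X,\omega)\in\mathbb F_2^\ell\times\{\pm1\}$ with $X$ uniform. It must distinguish two cases:

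- *Null:* $\mathbb E[\omega\mid X]=0$.
- *Planted:* $\mathbb E[\omega\mid X]=\rho(-1)^{\langle\sigma,X\rangle}$ for an unknown $\sigma$.

To our knowledge, the fastest algorithm takes time $2^{O(\ell/\log\ell)}$ [2].

**Assumption 1.** There is a constant $\rho$ such that, for every $\zeta>0$, LPN cannot be solved in time $2^{O(\ell^{1-\zeta})}$.

**General notation.** Logarithms have base $2$, and $[k]=\{1,\dots,k\}$. Let $\mathbb F$ be the field with $q=2^b$ elements, and let $\psi(u)=(-1)^{\mathrm{Tr}_{\mathbb F/\mathbb F_2}(u)}$. The *corank* of a square matrix is the dimension of its kernel. For $a:\mathbb F^{w\times w}\to\mathbb R$ and uniform $M$, write
$$\hat a(C)=\mathbb E[a(M)\psi(\operatorname{tr}CM)],\qquad\text{so that}\qquad a(M)=\sum_C\hat a(C)\psi(\operatorname{tr}CM).$$
If $a$ depends only on the rank, then so does $\hat a$, by invariance under left and right multiplication by invertible matrices.

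## 3 Lower Bounds for Fixed-Structure Bayesian Networks

Section 3.1 describes the corruption used in all our proofs. Section 3.2 constructs a network of in-degree two, whose hardness we prove in Sections 3.3 and 3.4. Section 3.5 treats balanced networks.

### 3.1 Cancelling Biases on Rare Samples

A *gated network* has a vector $Y$ of independent fair root bits, public functions $A_v(Y)\in\{0,1\}$ called gates, and labels $g_v\in\{\pm1\}$. It may also contain deterministic nodes that compute the gates.

Under the null network $Q$, the labels are fair and independent of each other and of $Y$. For a set $U$ of indices and $\Delta\in(0,1/2]$, the network $P_U$ draws the labels independently given $Y$, with
$$\mathbb E[g_v\mid Y]=\Delta\,A_v(Y)\,\mathbf 1[v\in U].$$
Define
$$Z=\sum_{v\in U}A_v,\qquad S=\sum_{v\in U}A_vg_v.$$

A *mask* is a real function $a_U(Y)$ with $\Delta|a_U|Z\le1$ everywhere. Put $\phi_U=\Delta a_US$. Then $|\phi_U|\le1$ and $\mathbb E_Q\phi_U=0$. Hence $1+\phi_U$ is the density, with respect to $Q$, of a distribution $D_U$. This will be the corrupted distribution. Since the labels are independent under $Q$,
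$$\mathbb E_Q[\phi_U\phi_{U'}]=\Delta^2\sum_{v\in U\cap U'}\mathbb E[A_v\,a_U\,a_{U'}].\tag{1}$$

The next lemma shows that the cost of the corruption scales with $\sqrt Z$.

**Lemma 1.** *If $\mathbb EZ=1$, then*
$$\mathrm{TV}(P_U,Q)\ge\frac\Delta2\,\mathbb P[Z=1],\qquad \mathrm{TV}(P_U,D_U)\le\frac32\Delta^2+\frac\Delta2\,\mathbb E\big[|1-a_U|\sqrt Z\big].$$

*Proof.* The density of $P_U$ with respect to $Q$ is $\Pi=\prod_{v\in U}(1+\Delta A_vg_v)$. When $Z=1$ we have $|\Pi-1|=\Delta$, which gives the first bound.

For the second bound, condition on $Y$. Then $\mathbb E|S|\le\sqrt Z$. We claim that
$$\mathbb E|\Pi-1-\Delta S|\le3\Delta^2Z.$$
If $\Delta^2Z\le1$, this follows from orthogonality of the monomials in the labels:
$$\mathbb E(\Pi-1-\Delta S)^2=(1+\Delta^2)^Z-1-\Delta^2Z\le(\Delta^2Z)^2.$$
If $\Delta^2Z>1$, the triangle inequality gives the bound $2+\Delta\sqrt Z\le3\Delta^2Z$.

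Finally, $\Pi-(1+\phi_U)=(\Pi-1-\Delta S)+\Delta(1-a_U)S$. Take absolute values and average over $Y$. ∎

### 3.2 A Network of In-Degree Two

Fix integers $w,n\ge1$. The root bits encode
$$Y=(Y_0,Y_1,z)\in\mathbb F^{w\times w}\times\mathbb F^{w\times n}\times\mathbb F^w.$$
There is one label for every $v=(x,y)\in\mathbb F^w\times\mathbb F^n$, with gate
$$A_v=\mathbf 1[Y_0x+Y_1y=z].$$
Each gate checks $bw$ parities of at most $b(w+n+1)$ root bits. We compute it using deterministic nodes with at most two parents, and make it the only parent of $g_v$. The resulting graph has in-degree two, and its table size satisfies
$$q^{w+n}\le m\le O\big(b^2w(w+n)\,q^{w+n}\big).\tag{2}$$

The secret is a matrix $B\in\mathbb F^{n\times w}$, and the graph does not depend on it. Set
$$U_B=\{(x,Bx):x\in\mathbb F^w\},\qquad M=Y_0+Y_1B.$$
The matrix $M$ is uniform and independent of $(Y_1,z)$, and $Z$ counts the solutions of $Mx=z$. If $M$ has corank $j$, then $Z=q^j$ with probability $q^{-j}$, and $Z=0$ otherwise. Therefore
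$$\mathbb E[Z\mid M]=1,\qquad\mathbb E[\sqrt Z\mid M]=q^{-j/2}.\tag{3}$$

The following lemma supplies a mask that edits only samples of large corank, yet has no Fourier coefficients of small rank.

**Lemma 2.** *Let $s,t\ge1$ and $j_*=s+t-1\le w$. There is an explicit function $a:\mathbb F^{w\times w}\to\mathbb Q$, depending only on the corank $j$, such that:*

1. *$a=1$ if $j<s$, $a=0$ if $j>j_*$, and $|a|\le128\,q^{j_*^2}$ everywhere.*
2. *$\mathbb E|1-a(M)|\le33$.*
3. *$\hat a(C)=0$ whenever $\operatorname{rank}C<t$.*

*Proof.* Let $\pi_j$ be the probability of corank $j$. Let $\Lambda_s,\dots,\Lambda_{j_*}$ be the Lagrange basis polynomials for the $t$ nodes $q^s,\dots,q^{j_*}$. For $s\le i\le j_*$, put
$$\lambda_i=\sum_{j<s}\pi_j\Lambda_i(q^j),$$
and let $a=-\lambda_i/\pi_i$ on matrices of corank $i$. Elsewhere define $a$ as in part 1.

Since $\prod_{u\ge1}(1-q^{-u})\ge1/4$, for every $j<s$ we have
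$$|\Lambda_i(q^j)|=\prod_{\substack{s\le h\le j_*\\h\ne i}}\frac{1-q^{j-h}}{|1-q^{i-h}|}\le\frac1{\prod_{u=1}^{i-s}(q^u-1)\prod_{u=1}^{j_*-i}(1-q^{-u})}\le16\,q^{-(i-s)}.$$
Thus $\sum_i|\lambda_i|\le32$. This proves part 2. Together with $\pi_i\ge q^{-i^2}/4$ (Lemma 9), it also proves part 1.

Lagrange interpolation is exact in degree below $t$. Hence, for $0\le r<t$,
$$\mathbb E\big[a(M)\,q^{r\cdot\operatorname{corank}M}\big]=\sum_{j<s}\pi_j\Big(q^{jr}-\sum_i\Lambda_i(q^j)q^{ir}\Big)=0.$$
Let $V\in\mathbb F^{w\times r}$ and $V'\in\mathbb F^{r\times w}$ be independent and uniform. For fixed $M$,
$$\mathbb E\,\psi(\operatorname{tr}VV'M)=\mathbb P[MV=0]=q^{-rw}\,q^{r\cdot\operatorname{corank}M}.$$
Consequently $\mathbb E\,\hat a(VV')=0$. The product $VV'$ has rank at most $r$, and it has rank exactly $r$ with positive probability. Since $\hat a$ depends only on the rank, induction on $r$ proves part 3. ∎

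We use the mask $a(M)$, and write $P_B,D_B,\phi_B$ for the objects associated with $U_B$.

**Lemma 3.** *Suppose that $\Delta\le q^{-s/2}$ and $\Delta|a(M)|Z\le1$ everywhere. Then*
$$\mathrm{TV}(P_B,Q)\ge\Delta/8,\qquad\mathrm{TV}(P_B,D_B)\le18\,\Delta\,q^{-s/2}.$$

*Proof.* We have $\mathbb P[Z=1]=\pi_0\ge1/4$. The function $1-a$ vanishes below corank $s$, so (3) and Lemma 2 give $\mathbb E[|1-a|\sqrt Z]\le33q^{-s/2}$. Now apply Lemma 1. ∎

### 3.3 Reduction from Learning Parity with Noise

In this section take $s=1$ and $t=w$. By Lemma 2, $\hat a$ vanishes on singular matrices and is constant on invertible ones. It follows that
$$a(M)=a(0)\cdot\mathbb E_{C\in GL_w(\mathbb F)}\,\psi(\operatorname{tr}CM),\tag{4}$$
where $a(0)$ is the value at the zero matrix. In particular, $|a|\le|a(0)|$ everywhere, and $1\le|a(0)|\le128q^{w^2}$. Set
$$\Delta=\frac{\rho}{q^{w+n}\,|a(0)|}.\tag{5}$$
Since $Z\le q^w$, this choice satisfies the hypotheses of Lemma 3.

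Identify $\mathbb F_2^{bwn}$ linearly with $\mathbb F^{w\times n}$. The trace pairing is nondegenerate, so every parity has the form $X\mapsto\psi(\operatorname{tr}XB)$ for a unique $B\in\mathbb F^{n\times w}$. The following procedure does not use $B$.

> **Algorithm 1: From one LPN sample $(X,\omega)$ to one network sample**
>
> 1. Draw $C\in GL_w(\mathbb F)$, $v=(x,y)$, $u\in\mathbb F^n$, $Y_0$ and $z$ independently and uniformly.
> 2. Set $Y_1=C^{-1}(X+xu^\top)$, and evaluate all deterministic nodes.
> 3. Draw all labels independently and uniformly.
> 4. If $A_v=1$, overwrite $g_v$ with $\operatorname{sign}(a(0))\cdot\omega\cdot\psi(\operatorname{tr}(CY_0)+u^\top y)$.

**Lemma 4.** *The output of Algorithm 1 has law $Q$ in the null case, and law $D_B$ in the planted case with secret $B$.*

*Proof.* Condition on $(C,v,u)$. The map $X\mapsto Y_1$ is a bijection, so $Y$ is uniform. In the null case $\omega$ is an independent fair sign, and the output has law $Q$.

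In the planted case, $X=CY_1+xu^\top$ because the characteristic is two. Thus
$$\mathbb E[\omega\mid Y]=\rho\,\psi\big(\operatorname{tr}(CY_1B)+u^\top Bx\big).$$
All labels other than $g_v$ are fair and independent. The conditional density of the output with respect to $Q$ is therefore
$$1+\rho\operatorname{sign}(a(0))\,\psi(\operatorname{tr}CM)\,\psi\big(u^\top(Bx+y)\big)\,A_vg_v.$$
Averaging over $u$ turns the second character into $\mathbf 1[y=Bx]$. By (4), averaging over $C$ turns the first into $a(M)/a(0)$. Averaging over the $q^{w+n}$ choices of $v$ now gives $1+\Delta a(M)S$. ∎

Combining Lemmas 3 and 4 yields our main theorem.

**Theorem 5.** *Suppose that an efficient robust learner has error $\varepsilon R$ on all graphs of in-degree two. Then the following hold for every constant bias $\rho$.*

1. *If $R=2^{(\log(m/\varepsilon))^{1-\eta}}$ for a constant $\eta\in(0,1)$, then LPN is solvable in time $2^{O(\ell^{2/(2+\eta)})}$.*
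2. *If $R=\mathrm{polylog}(m/\varepsilon)$, then LPN is solvable in time $2^{O(\ell^{2/3}\log^{1/3}\ell)}$.*

*Under Assumption 1, neither learner exists.*

*Proof.* **Parameters.** Take $n=w^2$ and $\varepsilon=1800\Delta/\sqrt q$. By (2) and (5), we have $\log(m/\varepsilon)\le C_\rho bw^2$ for a constant $C_\rho\ge1$. For a sufficiently large constant $K$, choose
$$b=\lceil Kw^{2(1-\eta)/\eta}\rceil\ \text{ in part 1},\qquad b=\lceil K\log w\rceil\ \text{ in part 2}.$$
In part 1, $\log R\le C_\rho b^{1-\eta}(b/K)^\eta\le b/4$. In part 2, $\log R=O(\log(bw))\le b/4$ for large $w$. So in both parts we have $R\le q^{1/4}$ and $b\ge64$ for large $w$. These inequalities give
$$\varepsilon R\le\Delta/32.$$

Choose the least $w$ with $bw^3\ge\ell$. Pad the LPN vectors with fresh uniform bits to reach dimension $bw^3$.

**The distinguisher.** Run the learner on samples from Algorithm 1, obtaining $\hat P$. Then estimate
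$$\mathrm{TV}(\hat P,Q)=\mathbb E_{\xi\sim Q}\big(1-\hat P(\xi)/Q(\xi)\big)_+$$
to within $\Delta/64$, with failure probability at most $0.01$. This takes $O(\Delta^{-2})$ draws from $Q$. Answer "planted" if the estimate exceeds $\Delta/16$.

In the null case the samples are uncorrupted draws from $Q$. If the learner succeeds, then $\mathrm{TV}(\hat P,Q)\le\Delta/32$.

In the planted case, Lemma 3 gives $\mathrm{TV}(D_B,P_B)\le\varepsilon/100$. Couple each sample optimally with a sample from $P_B$. By Markov's inequality, more than an $\varepsilon$-fraction of the pairs differ with probability at most $0.01$. Outside this event, the input is a legal corruption of samples from $P_B$. If the learner succeeds, then
$$\mathrm{TV}(\hat P,Q)\ge\Delta/8-\Delta/32=3\Delta/32.$$
In both cases the answer is correct with probability at least $2/3-0.02$, which can be amplified by repetition.

**Running time.** The total time is $\mathrm{poly}(m/\varepsilon)=2^{O(bw^2)}$. In part 1, $\ell=\Theta(w^{(2+\eta)/\eta})$ and $bw^2=\Theta(w^{2/\eta})$. In part 2, $\ell=\Theta(w^3\log w)$ and $bw^2=\Theta(w^2\log w)$. These give the stated bounds. ∎

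### 3.4 Achieving a Polynomial Gap for Statistical Queries

In the SQ model, the mask need not be supported on full-rank characters. We can keep $t$ and $\varepsilon$ fixed while the dimension grows. The next lemma bounds the correlation between two secrets.

**Lemma 6.** *Under the hypotheses of Lemma 3,*
$$0\le\mathbb E_Q[\phi_B\phi_{B'}]\le q^{-t\cdot\operatorname{rank}(B-B')}.$$

*Proof.* Let $H=B-B'$ have rank $e$, so that $|U_B\cap U_{B'}|=q^{w-e}$. Every gate satisfies $\mathbb E[A_v\mid Y_0,Y_1]=q^{-w}$. By (1) and Fourier expansion,
$$\mathbb E_Q[\phi_B\phi_{B'}]=\Delta^2q^{-e}\,\mathbb E[a(M)a(M+Y_1H)]=\Delta^2q^{-e}\sum_{C:\,HC=0}\hat a(C)^2.$$
The case $B=B'$ shows that $\Delta^2\sum_C\hat a(C)^2=\mathbb E_Q\phi_B^2\le1$.

The column space of a uniform matrix of rank $r$ is a uniform $r$-dimensional subspace. It lies in $\ker H$ with probability at most $q^{-er}$. The claim follows because $\hat a$ depends only on the rank and vanishes below rank $t$. ∎

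**Theorem 7.** *Let $t\ge1$ be an integer, and let $0<\varepsilon\le2^{-200t^2}$. For infinitely many $m$, there is a graph of in-degree two and table size $m$ on which every SQ learner with error $\varepsilon^{1-1/(40t)}$ and tolerance $m^{-t/30}$ makes at least*
$$m^{\log m/(8\log(1/\varepsilon))}$$
*queries.*

*Proof.* Let $n=w$ be a large multiple of $4$, and take
$$s=t,\qquad b=\Big\lfloor\frac{\log(1/\varepsilon)}{5t^2}\Big\rfloor\ge40,\qquad\Delta=\frac{\varepsilon q^{t/2}}{18}\le q^{-9t^2/2}.$$
By Lemma 2, $|a|Z\le128q^{j_*^2+j_*}\le128q^{4t^2}$. Hence Lemma 3 applies. It gives $\mathrm{TV}(P_B,D_B)\le\varepsilon$ and
$$\mathrm{TV}(P_B,Q)\ge\frac{\varepsilon q^{t/2}}{144}>2\varepsilon q^{t/4}\ge2\varepsilon^{1-1/(40t)}.$$

Counting factorizations shows that at most $q^{w^2/2}$ matrices have rank at most $w/4$. A greedy selection therefore gives $L\ge q^{w^2/2}$ secrets whose pairwise differences have rank greater than $w/4$. By Lemma 6, their correlations are at most $q^{-tw/4}$.

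For large $w$, (2) gives $m\le q^{3w}$. So $\tau=m^{-t/30}$ satisfies $\tau^2\ge q^{-tw/5}\ge2q^{-tw/4}$. By Lemma 10, the number of queries is at least
$$\tau^2L/6\ge q^{w^2/4}\ge m^{w/12}.$$
Finally, $w\ge\log m/(3b)\ge5\log m/(3\log(1/\varepsilon))$. ∎

### 3.5 The Optimal Dependence on $\alpha$

The preceding networks contain deterministic nodes. We now give a two-layer construction that satisfies the conditions of Cheng and Lin [5] and matches their exponent.

**Theorem 8.** *Fix $K\ge1$ and $\eta\in(0,1/2)$. For every large $k$, there are a graph with table size $m$ and numbers $\varepsilon,\alpha$ with the following properties.*

1. *We have $\alpha\ge\sqrt\varepsilon$, and each of $m$, $1/\varepsilon$ and $1/\alpha$ is $2^{\Theta(k)}$.*
2. *No SQ learner with $(m/\varepsilon)^K$ queries of tolerance $(\varepsilon/m)^K$ has error $\varepsilon/\alpha^{1/2-\eta}$. This holds even if the network is promised to be $1/4$-balanced, with smallest parental probability $\alpha$.*

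By part 1, logarithmic factors in $m/\varepsilon$ are smaller than any fixed power of $1/\alpha$. Allowing such factors therefore does not change the conclusion.

*Proof.* Choose a power of two $t\ge24K/\eta$. Then choose $w=2^f$ with $w^{\eta/2}\ge16t^{t+1}$. Note that $t$ divides $w$. A further constant $N$ is fixed below.

**The network.** There are $k$ groups of $N$ *switches*. Each switch consists of $f$ fair root bits, and it is *on* if they all equal $1$. For every $v\in[N]^k$, the label $g_v$ has as parents the bits of switch $v_i$ in group $i$, for all $i\in[k]$. Its gate is open when these $k$ switches are on. Thus $\alpha=w^{-k}$ and $m=kNf+(Nw)^k$.

A secret is a tuple $W=(W_1,\dots,W_k)$ of $w$-element subsets of $[N]$, and $U_W=W_1\times\dots\times W_k$. Let $J_i$ count the switches of $W_i$ that are on. These counts are independent copies of $J\sim\mathrm{Bin}(w,1/w)$, and $Z=\prod_iJ_i$. Hence $\mathbb EZ=1$ and $\mathbb P[Z=1]\ge e^{-k}$.

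**One group.** Let $\tilde J\sim1+\mathrm{Bin}(w-1,1/w)$. This is the law of $J$ given that a specified switch is on, and $\mathbb P[\tilde J=j]=j\,\mathbb P[J=j]$.

Let $\Lambda_1,\dots,\Lambda_t$ be the Lagrange basis for the nodes $j_h=hw/t$. Each satisfies $|\Lambda_h|\le t^{t-1}$ on $[0,w]$. Define
$$\beta(j_h)=\frac{\mathbb E\Lambda_h(\tilde J)}{\mathbb P[\tilde J=j_h]},$$
and let $\beta=0$ elsewhere. Interpolation gives
$$\mathbb E[(1-\beta(\tilde J))\,p(\tilde J)]=0\quad\text{for every polynomial $p$ of degree below $t$}.\tag{6}$$
Moreover,
$$\mathbb E\big[|\beta(J)|\sqrt J\big]=\mathbb E\big[|\beta(\tilde J)|/\sqrt{\tilde J}\big]\le\kappa:=t^{t+1}/\sqrt w\le1.$$
It follows that $\mathbb E[|1-\beta(J)|\sqrt J]\le2$.

**The mask.** Define
$$a_W=\sum_{I\subseteq[k]:\,|I|\ge\eta k}\ \prod_{i\in I}(1-\beta(J_i))\prod_{i\notin I}\beta(J_i).$$
The corresponding sum over all $I\subseteq[k]$ equals $1$. By independence and the choice of $w$,
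$$\mathbb E\big[|1-a_W|\sqrt Z\big]\le\sum_{|I|<\eta k}2^{|I|}\kappa^{k-|I|}\le(3\kappa^{1-\eta})^k\le4^{-k}\alpha^{1/2-\eta}.$$

Put
$$\Gamma=4w^2(1+2\|\beta\|_\infty),\qquad\Delta=\Gamma^{-k},\qquad\varepsilon=2\Delta\,4^{-k}\alpha^{1/2-\eta}.$$
Since $|a_W|\le(1+2\|\beta\|_\infty)^k$ and $Z\le w^k$, the function $a_W$ is a mask. Also $\Delta\le4^{-k}\alpha^2$, so the networks are $1/4$-balanced and $\varepsilon\le\alpha^2$. For $k\ge6$, Lemma 1 gives
$$\mathrm{TV}(P_W,D_W)\le\varepsilon,\qquad\mathrm{TV}(P_W,Q)\ge\Delta e^{-k}/2>2\varepsilon/\alpha^{1/2-\eta}.$$

**Orthogonality.** Call $W$ and $W'$ *separated* if fewer than $\eta k$ groups satisfy $|W_i\cap W'_i|\ge t$. We claim that separated secrets have $\mathbb E_Q[\phi_W\phi_{W'}]=0$.

Fix $v$ in (1), and fix a term $I$ of $a_W$. Some $i\in I$ has $|W_i\cap W'_i|<t$. Condition on $A_v=1$ and on all switches outside $W_i$. Apart from the factor $1-\beta(J_i)$, the integrand now depends on fewer than $t$ switches. By exchangeability, its conditional mean given $J_i$ is a polynomial in $J_i$ of degree below $t$. The term therefore vanishes by (6).

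**Counting.** Fix an integer $N\ge\max\{4\Gamma w,4w^4\}$. Then $m/\varepsilon\le N^{3k}$, and part 1 holds.

For fixed $W$ and uniform $W'$, we have $\mathbb P[|W_i\cap W'_i|\ge t]\le(w^2/N)^t$, independently over $i$. So the pair fails to be separated with probability at most
$$2^k(w^2/N)^{t\eta k}\le N^{-t\eta k/2}.$$
A greedy selection gives $L\ge N^{t\eta k/2}\ge(m/\varepsilon)^{4K}$ pairwise separated secrets. By Lemma 10, the learner needs at least $(m/\varepsilon)^{2K}/6>(m/\varepsilon)^K$ queries. ∎

## 4 Applications

The reduction of Section 3.3 also applies to the following settings. Each statement holds under Assumption 1, for every constant $\eta\in(0,1)$.

- *Agnostic learning.* Here the learner receives independent samples from an arbitrary distribution $D$. Let $\mathrm{opt}$ be the distance from $D$ to the nearest network on $G$. No efficient learner guarantees
$$\mathrm{TV}(\hat P,D)\le2^{(\log m)^{1-\eta}}\cdot\mathrm{opt}+\varepsilon$$
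on graphs of in-degree two. Indeed, Algorithm 1 produces independent samples with $\mathrm{opt}\le\varepsilon/100$. The proof of Theorem 5 then applies with any smaller value of $\eta$.

- *Balanced networks.* Theorem 5 also holds for learners that handle only $1/4$-balanced networks of in-degree $O(\log(m/\varepsilon))$.

  Replace each deterministic node by a bundle of $f$ bits, with $f$ odd. Each bit reads the majority values of its input bundles, and outputs the resulting value with probability $3/4$. Each label reads the majority of its gate's bundle. For some $f=O(\log(m/\varepsilon))$, all majorities are correct except with probability $\varepsilon/100$. The table size remains $\mathrm{poly}(m/\varepsilon)$.

  In Algorithm 1, replace each deterministic value by $f$ independent noisy copies. Coupling until the first incorrect majority shows that, in both cases, the samples are within $\varepsilon/50$ of the corresponding new network. The new null and planted networks are at distance at least $\Delta/8-\varepsilon/50$. Hence the same distinguisher succeeds.

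- *Product distributions with missing entries.* Let $g$ have a balanced product distribution on $d$ bits. Each sample reveals a random set of coordinates, independent of $g$ and generated by a known circuit of size $\mathrm{poly}(d)$. The learner outputs a product distribution, and its error is the total variation distance between the laws of the revealed data. No polynomial-time robust learner has error $\varepsilon\,2^{(\log(d/\varepsilon))^{1-\eta}}$.

  To see this, let the revealed set be $\{v:A_v=1\}$, and let $\mathbb Eg_v=\Delta\mathbf 1[v\in U_B]$. Every vector of means defines a gated network. Distances between these networks equal distances between the revealed laws, so Theorem 5's distinguisher applies. Without missing entries, error $\tilde O(\varepsilon)$ is efficiently achievable [7].

## 5 Conclusion and Future Work

Knowing the graph of a Bayesian network does not suffice to learn it efficiently with near-optimal robustness. Under the LPN assumption, this fails already at in-degree two. In the SQ model, the price of rare parental configurations is $\alpha^{-1/2}$, up to an arbitrarily small change in the exponent.

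Three questions remain open.

1. Does any polynomial-time learner achieve dimension-independent error, such as $O(\sqrt\varepsilon)$, for all networks with a known graph?
2. Our adversary both removes and adds probability mass. Do the bounds hold when it can only add samples?
3. Can Theorem 8 be extended to all efficient learners under a standard assumption?

## References

[1] A. Arulandu, I. Diakonikolas, D. Kane, J. Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472, 2025.

[2] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

[3] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[4] Y. Cheng, I. Diakonikolas, D. Kane, A. Stewart. Robust learning of fixed-structure Bayesian networks. *NeurIPS*, 2018.

[5] Y. Cheng, H. Lin. Robust learning of fixed-structure Bayesian networks in nearly-linear time. *ICLR*, 2021.

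[6] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory A*, 1978.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[8] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[9] I. Diakonikolas, D. Kane, Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. *COLT*, 2022.

[10] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.

[11] S. Hopkins, J. Li. How hard is robust mean estimation? *COLT*, 2019.

[12] T. Jiang, H. Zhang, Y. Li, S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.

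[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[14] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[15] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

[16] A. Sherstov. Strong direct product theorems for quantum communication and query complexity. *SICOMP*, 2012.

[17] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[18] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## Appendix A: Related Works

**Lower bounds in robust statistics.** Hiding a moment-matching distribution in an unknown subspace is the method of Diakonikolas, Kane and Stewart [8]. The closest work to ours is its discrete version in [9], which gives logarithmic gaps for product distributions and Ising models. We follow this general plan, but match moments in the variables that control the gates. Hopkins and Li [11] and Brennan and Bresler [3] give reduction-based evidence of hardness for other robust estimation problems.

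**Misspecified sequence models.** Rohatgi et al. [15] prove computational lower bounds on the approximation factor for autoregressive linear models, in squared Hellinger distance. Jiang et al. [12] determine the factor for proper learning. These models permit general feature vectors with shared parameters. Our bounds concern total variation and hold for tables of independent parameters.

**Tools.** Harmonic analysis of rank-invariant functions on matrices goes back to Delsarte [6]. Our masks are analogous to the dual polynomials used for approximate degree, which are also built by interpolation [17]. The truncated product in Section 3.5 is in the spirit of direct product arguments for such polynomials [16]. All properties that we need are proved in this paper.

## Appendix B: Technical Lemmas

Both lemmas are standard. We include proofs to fix the constants.

**Lemma 9.** *For $0\le j\le w$, a uniform matrix in $\mathbb F^{w\times w}$ has corank $j$ with probability $\pi_j\ge q^{-j^2}/4$.*

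*Proof.* Count matrices by choosing the column space and then a surjection onto it. This gives
$$\pi_j=q^{-j^2}\,\frac{\prod_{i=j+1}^w(1-q^{-i})^2}{\prod_{i=1}^{w-j}(1-q^{-i})}\ge q^{-j^2}\prod_{i=j+1}^w(1-q^{-i})\ge q^{-j^2}/4.\qquad∎$$

**Lemma 10** (cf. Feldman et al. [10])**.** *Let $Q,P_1,\dots,P_L$ be networks in the learner's class, with $\mathrm{TV}(P_i,Q)>2\delta$. Let $D_i$ have density $1+\phi_i$ with respect to $Q$, and satisfy $\mathrm{TV}(D_i,P_i)\le\varepsilon$. Suppose that*
$$\mathbb E_Q\phi_i^2\le1,\qquad|\mathbb E_Q\phi_i\phi_j|\le\tau^2/2\quad(i\ne j).$$
*Then every SQ learner with error $\delta$ and tolerance $\tau$ makes at least $\tau^2L/6$ queries.*

*Proof.* For a query $h$, let $I$ be the set of indices with $|\mathbb E_Qh\phi_i|>\tau$. With suitable signs, the Cauchy–Schwarz inequality gives
$$\tau^2|I|^2\le\mathbb E_Q\Big(\sum_{i\in I}\pm\phi_i\Big)^2\le|I|+\tau^2|I|^2/2.$$
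Hence $|I|\le2/\tau^2$.

Let the oracle answer $\mathbb E_Qh$ whenever this answer is legal. Suppose that the learner makes fewer than $\tau^2L/6$ queries. For each fixing of its coins, its run on $D_i$ differs from its run on $Q$ for fewer than $L/3$ indices.

No output is within $\delta$ of both $Q$ and $P_i$, and the learner fails on $Q$ with probability at most $1/3$. Its success probability on a uniformly random $D_i$ is therefore less than $2/3$, a contradiction. ∎
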